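# Joining the two terms of the projected eigenvalue bound for graph partitioning

Claude

*Autonomous unpublished manuscript*

Consider partitions of the $n$ nodes of a weighted graph into $k$ sets of prescribed sizes. The bound of Rendl and Wolkowicz on the uncut weight maximizes a quadratic and a linear term separately. We show that if all sizes but one are equal, then the joint maximum over their orthogonal relaxation is the value of an explicit second-order cone program with $O(n)$ variables, for every $k$. For arbitrary sizes, this program yields two polynomial-time bounds. One is spectral and never worse than that of Rendl and Wolkowicz. The other is never worse than the doubly nonnegative bound. On a family of weighted graphs it is exact, while the doubly nonnegative bound, strengthened by all valid inequalities on at most $n/300$ nodes, is off by at least $n/24$.

## 1. Introduction

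Let $A$ be the weighted adjacency matrix of an undirected graph $G=(N,E)$ on $n$ nodes. Let $m_1\ge\dots\ge m_k$ be positive integers with sum $n$, where $2\le k<n$. We want to split $N$ into sets $S_1,\dots,S_k$ of these sizes so that the edges inside the sets have the largest possible weight. With the characteristic vectors $x_1,\dots,x_k$ of the sets as columns of a matrix $X$, the problem reads

$$\textbf{(P)}\qquad |E_{uncut}|=\max\{\tfrac12\operatorname{tr}X^TAX:\ X\in\mathcal E,\ x_{ij}\in\{0,1\}\}.$$

Here $\mathcal E=\{X: Xu=u,\ X^Tu=m\}$, and $u$ denotes a vector of ones. Every partition satisfies $X^TX=M:=\operatorname{diag}(m)$. This gives the *orthogonal relaxation*

$$\textbf{(O)}\qquad OB(A)=\max\{\tfrac12\operatorname{tr}X^TAX:\ X\in\mathcal E,\ X^TX=M\}.$$

Rendl and Wolkowicz [13] eliminate the constraint $X\in\mathcal E$, which leaves a quadratic and a linear term. Their main bound [13, Thm 4.1] maximizes the two terms independently. They solve (O) in three cases: equal sizes and regular graphs, where the linear term vanishes, and $k=2$.

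This paper rests on a change of variables that makes a joint maximization of this kind concave (theorem 3.1). It has the following consequences.

- For arbitrary sizes, we get a family of spectral bounds that contains [13, Thm 4.1] as one endpoint (theorem 4.1).
- If all sizes but one are equal, (O) reduces exactly to a second-order cone program, for every graph and every $k$ (theorem 4.2). This covers both equal sizes and $k=2$. The standard semidefinite relaxation of (O) can have a gap on these instances.
- For arbitrary sizes, we get a polynomial-time bound that is at least as strong as the doubly nonnegative bound, and as [13, Thm 4.1] with any diagonal perturbation (theorem 5.1).
- This bound is exact on a family of weighted graphs with $m=(n/3,2,\dots,2)$. On the same family the doubly nonnegative bound has a gap linear in $n$, even with all valid inequalities on at most $n/300$ nodes (theorem 6.1).

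Section 2 recalls the projection. Section 3 contains the change of variables, and section 4 the spectral bounds. Sections 5 and 6 deal with semidefinite bounds.

### 1.1. Overview of previous related research

Eigenvalue bounds for (P) go back to Donath and Hoffman [7]. Later closed-form bounds are due to van Dam and Sotirov [6]. The strongest bounds in common use are semidefinite. They start from the relaxations of Karisch and Rendl [10] or Wolkowicz and Zhao [15], and add sign constraints, inequalities on triples of nodes and independent set inequalities, see [6,12].

For quadratic trace problems under orthogonality constraints, Anstreicher and Wolkowicz [1] prove strong duality when there is no linear term. With a linear term, semidefinite relaxations are studied in [4,14]. The exactness condition in [14] needs a linear coefficient of full column rank, whereas here the rank is at most one. For fixed $k$, (O) has a bounded number of quadratic constraints, so the general method of [3] applies. Chen and Xia [5] recently proved that, for general symmetric data, a rank-one linear term already makes the problem NP-hard. We know of no earlier polynomial method for (O) that allows arbitrary graphs, unequal sizes and unbounded $k$.

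Our change of variables has three classical ingredients. These are the secular equation of a compressed matrix [8], the use of squared coordinates in trust region problems [2], and the convexity of a set of monic polynomials with a common interlacer, used for instance in [11]. What we add is to split the secular function into two factors and to take the residues of the factors as variables.

**EXAMPLE 1**

Our running example is the disjoint union of two stars $K_{1,4}$, with $m=(4,3,3)$. Here $|E|=8$ and $|E_{uncut}|=5$.

## 2. Preliminaries

We follow the notation of [13]. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $r(A)=Au$, and $s(\cdot)$ denotes the sum of all entries. All bounds below are defined for any symmetric $A$.

Let $\bar m=M^{1/2}u$. Let the columns of $V$ and $W$ be orthonormal bases of $u^\perp\subset\mathbb R^n$ and $\bar m^\perp\subset\mathbb R^k$. Put

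$$\hat A=V^TAV,\qquad \hat M=W^TMW,\qquad b=W^TM\bar m,\qquad \kappa=\frac{s(A)s(M^2)}{2n^2}.$$

We choose $W$ so that $\hat M$ is diagonal with nonincreasing entries.

**LEMMA 2.1** [13, section 3]

*The set $\mathcal E$ consists of the matrices $X=\frac1n um^T+VZW^TM^{1/2}$ with $Z\in\mathbb R^{(n-1)\times(k-1)}$. We have $X^TX=M$ if and only if $Z^TZ=I$. On $\mathcal E$,*

$$\tfrac12\operatorname{tr}X^TAX=\kappa+\tfrac12\operatorname{tr}\hat MZ^T\hat AZ+\tfrac1n\,r(A)^TVZb. \tag{1}$$

The last term of (1) equals $\frac1n r(A)^TXm-2\kappa$. Let $L$ be its maximum over all partitions. It is attained by giving the nodes of largest degree to the largest sets.

**THEOREM 2.1** [13, Thm 4.1]

$$|E_{uncut}|\le EPB(A):=\kappa+L+\tfrac12\sum_{j=1}^{k-1}\lambda_j(\hat A)\lambda_j(\hat M).$$

We will also single out one set of the partition. For $X\in\mathcal E$ define

$$R=XM^{-1}X^T,\quad \sigma_j=\sqrt{m_j(n-m_j)/n},\quad v_j=V^Tx_j/\sigma_j,\quad P_j=V^TRV-v_jv_j^T. \tag{2}$$

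Substituting from lemma 2.1 gives $V^TRV=ZZ^T$ and $v_j=Z\omega_j$, where $\omega_j=W^TM^{1/2}e_j/\sigma_j$ is a unit vector.

For $0\le p\le n-2$, let $\mathcal F_p$ be the set of pairs $(z,P)$ such that $z\in\mathbb R^{n-1}$ is a unit vector, $P$ is an orthogonal projector of rank $p$, and $Pz=0$. As $X$ runs through the feasible set of (O), the pair $(v_j,P_j)$ runs through all of $\mathcal F_{k-2}$.

"Computable in polynomial time" means that, for rational data, the value can be found within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. We use two facts from [9, chapter 4] about a convex body that is given together with an inscribed and a circumscribed ball. First, approximate evaluation of its support function, approximate membership and approximate linear optimization are polynomial-time equivalent. Second, given any of these, a concave function with an approximate evaluation oracle can be maximized over the body in polynomial time.

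## 3. A concave form of the projected problem

For a symmetric matrix $H$ of order $n-1$, a vector $c$ and a real number $\beta$, define

$$\varphi_{p,\beta}(H,c)=\max\{\operatorname{tr}HP+\beta z^THz+2c^Tz:\ (z,P)\in\mathcal F_p\}.$$

Put $\lambda=\lambda_{p+1}(H)$. Let $t_i$, $i\in J$, be the distinct eigenvalues of $H-\lambda I$, labelled so that $t_0=0$. Let $J_+$ and $J_-$ index the positive and the negative ones. Let $\gamma_i$ be the norm of the projection of $c$ on the eigenspace of $t_i$. The *profile* of a unit vector $z$ is the probability vector on $J$ formed by the squared norms of its projections on these eigenspaces.

Let $\Delta_\pm$ be the simplex of probability vectors on $J_\pm\cup\{0\}$. For $y=(y^+,y^-)\in\Delta_+\times\Delta_-$, write $t\cdot y^\pm=\sum_it_iy_i^\pm$ and define

$$\begin{aligned}
w_0(y)&=y_0^+y_0^-,\\
w_i(y)&=y_i^+\Big(y_0^-+\sum_{l\in J_-}\frac{t_i}{t_i-t_l}\,y_l^-\Big),&& i\in J_+,\\
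w_l(y)&=y_l^-\Big(y_0^++\sum_{i\in J_+}\frac{t_l}{t_l-t_i}\,y_i^+\Big),&& l\in J_-.
\end{aligned}\tag{3}$$

Each entry of $w(y)$ is a product of two nonnegative linear functions of $y$.

**LEMMA 3.1**

(a) *The map $w$ takes $\Delta_+\times\Delta_-$ onto the set of probability vectors on $J$.*

(b) *Suppose that $z$ has profile $w(y)$, and let $H_z$ be the compression of $H$ to $z^\perp$. Then*

$$z^THz=\lambda+t\cdot y^++t\cdot y^-,\qquad \sum_{j=1}^p\lambda_j(H_z)=\sum_{j=1}^p\lambda_j(H)-t\cdot y^+.$$

*Proof*

After a shift we may assume $\lambda=0$. For a probability vector $a$, let $g_a(\zeta)=\sum_ia_i/(\zeta-t_i)$. If $t_i\ge0\ge t_l$ and $t_i\ne t_l$, then

$$\frac{\zeta}{(\zeta-t_i)(\zeta-t_l)}=\frac{t_i}{t_i-t_l}\cdot\frac1{\zeta-t_i}+\frac{t_l}{t_l-t_i}\cdot\frac1{\zeta-t_l}.$$

The two coefficients are nonnegative and sum to one. If $t_i=t_l=0$, the left side is $1/\zeta$. Multiply by $y_i^+y_l^-$ and sum. This shows that $w=w(y)$ is a probability vector and that

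$$g_w(\zeta)=\zeta\,g_{y^+}(\zeta)\,g_{y^-}(\zeta). \tag{4}$$

Conversely, let $w$ be a positive probability vector. Then $g_w$ has exactly one zero between any two consecutive poles, and no other zeros. Let $\vartheta$ run through these zeros, and consider

$$\frac{\prod_{\vartheta>0}(\zeta-\vartheta)}{\prod_{t_i\ge0}(\zeta-t_i)}\qquad\text{and}\qquad\frac{\prod_{\vartheta<0}(\zeta-\vartheta)}{\prod_{t_i\le0}(\zeta-t_i)}.$$

In each quotient the zeros interlace the poles, so the residues are positive. They sum to one, since the quotient behaves like $1/\zeta$ at infinity. The quotients are therefore $g_{y^+}$ and $g_{y^-}$ for some $y$, and (4) gives $w(y)=w$. The image of the map is compact, so (a) follows.

The first identity in (b) comes from the coefficients of $\zeta^{-2}$ in (4). For the second, Cramer's rule gives

$$\det(\zeta I-H_z)=\det(\zeta I-H)\,z^T(\zeta I-H)^{-1}z=\det(\zeta I-H)\,g_w(\zeta). \tag{5}$$

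Thus the spectrum of $H_z$ is a continuous function of the profile, and we may assume $y>0$. Then the zeros of $g_{y^-}$ are negative, and those of $g_{y^+}$ are positive. The numerator of $g_{y^+}$ is the monic polynomial $\sum_iy_i^+\prod_{l\ne i}(\zeta-t_l)$, with $i,l\in J_+\cup\{0\}$. Its zeros sum to $\sum_{i\in J_+}t_i-t\cdot y^+$.

By (4) and (5), the positive eigenvalues of $H_z$ arise from those of $H$ by deleting one copy of each $t_i>0$ and inserting the zeros of $g_{y^+}$. This lowers their sum by $t\cdot y^+$. Finally, $\lambda_{p+1}(H)=0$ and $\lambda_j(H)\ge\lambda_j(H_z)\ge\lambda_{j+1}(H)$. For both matrices, the sum of the positive eigenvalues is therefore the sum of the $p$ largest. □

**THEOREM 3.1**

*For all $H$, $c$, $\beta$ and $0\le p\le n-2$,*

$$\varphi_{p,\beta}(H,c)=\sum_{j=1}^p\lambda_j(H)+\beta\lambda_{p+1}(H)+\max_{y\in\Delta_+\times\Delta_-}\Big\{(\beta-1)\,t\cdot y^++\beta\,t\cdot y^-+2\sum_{i\in J}\gamma_i\sqrt{w_i(y)}\Big\}. \tag{6}$$

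*The function in braces is concave. Its maximization is a second-order cone program with $O(n)$ variables, and $\varphi_{p,\beta}(H,c)$ is computable in polynomial time.*

*Proof*

For fixed $z$, Ky Fan's principle gives $\max_P\operatorname{tr}HP=\sum_{j\le p}\lambda_j(H_z)$. Among the vectors $z$ with profile $w$, the maximum of $c^Tz$ is $\sum_i\gamma_i\sqrt{w_i}$. It is attained by aligning $z$ with $c$ in each eigenspace. Lemma 3.1 now gives (6), and shows how to recover an optimal pair $(z,P)$ from an optimal $y$.

By (3), $\sqrt{w_i(y)}$ is the geometric mean of two nonnegative linear functions. It is thus concave, and it is represented by one three-dimensional rotated cone.

The value $\varphi_{p,\beta}$ is invariant under orthogonal changes of basis. It changes by at most $(p+|\beta|)\|H-H'\|+2\|c-c'\|$ when $(H,c)$ is replaced by $(H',c')$. An approximate spectral decomposition therefore reduces the computation to a rational diagonal $H$. The concave program is then solved as described in section 2. □

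Note that $\beta$ may have either sign, and that no spectral gap is assumed.

## 4. Bounds for (P)

For arbitrary sizes we cut the quadratic term of (1) into pieces and attach one column of the linear term to each piece. Let $m'_j=m_j$ for $j<k$, let $m'_k=0$, and put $\delta_j=m'_j-m'_{j+1}$ for $j<k$. Whenever $\delta_j>0$, define

$$\beta_j=\frac{\lambda_j(\hat M)-m'_{j+1}}{\delta_j},\qquad c_j=\frac{b_j}{n\delta_j}V^Tr(A).$$

**THEOREM 4.1**

*For every $A$ and $m$, and every $\theta\in[0,1]$,*

$$|E_{uncut}|\le\kappa+(1-\theta)L+\frac12\sum_{j:\,\delta_j>0}\delta_j\,\varphi_{j-1,\beta_j}(\hat A,\theta c_j). \tag{7}$$

*The right side is convex in $\theta$ and equals $EPB(A)$ at $\theta=0$.*

*Proof*

Interlacing gives $m_j\ge\lambda_j(\hat M)\ge m_{j+1}$, so $\beta_j\in[0,1]$. We also have

$$MWe_j=\lambda_j(\hat M)We_j+(b_j/n)\bar m.$$

If $\delta_j=0$, then $\lambda_j(\hat M)=m_j=m'_{j+1}$, and the $j$th coordinate of this equation gives $b_j=0$.

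Since $\sum_{j>i}\delta_j=m'_{i+1}$, any numbers $h_1,\dots,h_{k-1}$ satisfy

$$\sum_{i=1}^{k-1}\lambda_i(\hat M)h_i=\sum_{j:\,\delta_j>0}\delta_j\Big(\sum_{i<j}h_i+\beta_jh_j\Big). \tag{8}$$

Take a partition, let $z_i$ be the columns of its matrix $Z$, and put $h_i=z_i^T\hat Az_i$. The linear term of (1) is $\sum_{j:\,\delta_j>0}\delta_jc_j^Tz_j$. Bound a fraction $1-\theta$ of it by $(1-\theta)L$. By (8), the rest of the objective is

$$\kappa+\frac12\sum_{j:\,\delta_j>0}\delta_j\Big(\sum_{i<j}h_i+\beta_jh_j+2\theta c_j^Tz_j\Big).$$

As $(z_j,\sum_{i<j}z_iz_i^T)\in\mathcal F_{j-1}$, this proves (7). Convexity holds because $\varphi$ is a maximum of affine functions of $c$.

For $\theta=0$ and $\beta_j\in[0,1]$, the maximum in (6) is zero. Applying (8) with $h_i=\lambda_i(\hat A)$ then gives $EPB(A)$. □

All terms of (7) use the same spectral decomposition of $\hat A$. In the next case a single piece suffices, and nothing is lost.

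**THEOREM 4.2**

*Suppose that $k-1$ of the sizes equal $\mu$ and the remaining one equals $\nu$, where $\nu$ may be smaller than, equal to or larger than $\mu$. Put*

$$\beta=\frac{k\nu}{n},\qquad c=\frac{\nu-\mu}{\mu n}\sqrt{\frac{\nu(n-\nu)}n}\;V^Tr(A).$$

*Then, for every $A$,*

$$OB(A)=\kappa+\frac\mu2\,\varphi_{k-2,\beta}(\hat A,c).$$

*Thus $OB(A)$ is given by the cone program (6), and it is computable in polynomial time with $k$ part of the input. Moreover, for $\theta\in[0,1]$,*

$$|E_{uncut}|\le\kappa+(1-\theta)L+\frac\mu2\,\varphi_{k-2,\beta}(\hat A,\theta c).$$

*This bound equals $EPB(A)$ at $\theta=0$ and $OB(A)$ at $\theta=1$.*

*Proof*

Let $j$ be the index of the remaining size, and let $X\in\mathcal E$. Then $T=XX^T=\mu R+(1-\mu/\nu)x_jx_j^T$. From (2) and $n-\nu=(k-1)\mu$ we get

$$V^TTV=\mu(P_j+\beta v_jv_j^T),\qquad V^TTu=(\nu-\mu)\sigma_jv_j,\qquad u^TTu=s(M^2).$$

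Computing $\operatorname{tr}AT$ in the basis $[u/\sqrt n\ \ V]$ gives

$$\tfrac12\operatorname{tr}X^TAX=\kappa+\frac\mu2\big(\operatorname{tr}\hat AP_j+\beta v_j^T\hat Av_j+2c^Tv_j\big). \tag{9}$$

On the feasible set of (O), $(v_j,P_j)$ runs through $\mathcal F_{k-2}$. This proves the formula for $OB(A)$.

The term $\mu c^Tv_j$ in (9) is the linear term of (1), so the bound for general $\theta$ follows as before. At $\theta=0$ we maximize the quadratic term of (1) alone over $Z^TZ=I$. That maximum is $\frac12\sum_j\lambda_j(\hat A)\lambda_j(\hat M)$ by [13, Cor. 2.1]. □

*Remark*

The value $OB(A)$ is the best bound that is valid for all symmetric matrices and is unchanged by orthogonal similarities fixing $u$. Indeed, an optimal $X$ in (O) and a partition $X_0$ have the same Gram matrix. Hence $X=QX_0$ for some orthogonal $Q$, and $Qu=QX_0u=u$. For the matrix $Q^TAQ$, the partition $X_0$ attains $OB(A)$.

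**EXAMPLE 1** (continued)

The eigenvalues of $\hat A$ are $2$, $0$ (six times), $-8/5$ and $-2$. In theorem 4.2 we have $\kappa=2.72$, $\mu=3$ and $\beta=6/5$. The vector $c$ is an eigenvector for $-8/5$, with $\|c\|^2=24/625$.

Weight on the eigenvalue $-2$ only lowers (6). Let $y^+$ and $y^-$ denote the weights on $2$ and $-8/5$. Then

$$\varphi_{1,\beta}(\hat A,c)=2+\max_{0\le y^\pm\le1}\Big\{\tfrac25y^+-\tfrac{48}{25}y^-+2\|c\|\sqrt{y^-\big(1-\tfrac59y^+\big)}\Big\}.$$

Maximizing over $y^-$ leaves $\frac25y^++\frac1{50}(1-\frac59y^+)$. So $y^+=1$ and $OB(A)=19/3$.

The Shor relaxation of (O) with the diagonal-sum constraint [4] replaces $zz^T$ by a matrix $Y\succeq zz^T$. It requires $P\succeq0$, $\operatorname{tr}Y=\operatorname{tr}P=1$ and $Y+P\preceq I$. The mixed block of the lifted matrix may be set to zero. Let $f$ and $h$ be unit eigenvectors for $2$ and $0$, and let $g=c/\|c\|$. With $a=25\|c\|/58$, the point

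$$z=ag,\qquad Y=(1-a^2)ff^T+a^2gg^T,\qquad P=a^2ff^T+(1-a^2)hh^T$$

is feasible and has value $184/29>19/3$. So this relaxation does not solve (O).

Table 1. Upper bounds for example 1.

| Bound | Value |
|---|---|
| Donath and Hoffman [7] | 7 |
| [13, Thm 4.1] | 6.68 |
| [13, Thm 5.1] | 6.5 |
| Theorem 4.1, $\theta=1$ | 6.4 |
| Semidefinite relaxation of (O) | $\ge184/29\approx6.345$ |
| Theorem 4.2, $\theta=1$ | $19/3\approx6.333$ |

## 5. Improving the doubly nonnegative bound

The sizes are now arbitrary again. We describe the relaxation of [15], with sign constraints, in terms of moments. Let $\mathcal D$ be the set of linear functionals $\langle\cdot\rangle$ on polynomials of degree at most two in $X$ such that

- $\langle1\rangle=1$, and $\langle g^2\rangle\ge0$ for every affine $g$;
- $\langle g\rangle=0$ whenever $g$ vanishes on $\mathcal E$;
- $\langle x_{ij}x_{i'j'}\rangle\ge0$, with equality if $i=i'$ and $j\ne j'$.

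These conditions imply $\langle x_{ij}^2\rangle=\langle x_{ij}\rangle$ and $\langle X^TX\rangle=M$. The *doubly nonnegative bound* is

$$DNN(A)=\max_{\mathcal D}\ \tfrac12\langle\operatorname{tr}X^TAX\rangle.$$

Define the convex set

$$K_\beta=\operatorname{conv}\{(z,\,P+\beta zz^T):(z,P)\in\mathcal F_{k-2}\}.$$

Theorem 3.1 computes its support function. Every partition satisfies

$$\big(\langle v_j\rangle,\ \langle P_j+\beta v_jv_j^T\rangle\big)\in K_\beta\qquad\text{for } j=1,\dots,k\text{ and }\beta\in\{km_j/n,\,-1\}. \tag{10}$$

Let $B(A)$ be the maximum of $\frac12\langle\operatorname{tr}X^TAX\rangle$ over the members of $\mathcal D$ that satisfy (10). The first value of $\beta$ comes from theorem 4.2. The second is the one used in section 6.

**THEOREM 5.1**

*Let $A$ and $m$ be arbitrary, and let $d\in\mathbb R^n$ satisfy $s(d)=0$.*

(a) $|E_{uncut}|\le B(A)\le DNN(A)\le EPB(A+\operatorname{diag}(d))$.

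(b) *If all sizes but one are equal, then also $B(A)\le OB(A+\operatorname{diag}(d))$.*

(c) *$B(A)$ is computable in polynomial time, with $k$ part of the input.*

*Proof*

On $\mathcal D$ we have $\langle\operatorname{tr}X^T\operatorname{diag}(d)X\rangle=s(d)=0$. So it suffices to prove (a) and (b) with $d=0$ and $A$ any symmetric matrix.

(a) Only the last inequality needs an argument, which is standard. Apply $\langle\cdot\rangle$ to (1). The matrix $\langle X\rangle$ lies in the transportation polytope, whose vertices are partitions. So the linear term is at most $L$.

The matrix $\langle R\rangle$ is symmetric and doubly stochastic, hence $\langle ZZ^T\rangle=V^T\langle R\rangle V\preceq I$. Also $\langle Z^TZ\rangle=I$. Choose $V$ so that $\hat A$ is diagonal. The numbers $\langle Z_{ij}^2\rangle$ are then nonnegative, with column sums one and row sums at most one. They form a convex combination of injections. Since $\hat M\succ0$, the quadratic term is at most $\frac12\sum_j\lambda_j(\hat A)\lambda_j(\hat M)$.

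(b) Identity (9) holds on $\mathcal E$. Apply $\langle\cdot\rangle$ to it, and use (10) and theorem 4.2.

(c) We supply the inscribed balls required in section 2. Circumscribed balls are immediate.

The set $K_\beta$ lies in the hyperplane where the matrix component has trace $k-2+\beta$. Let $o$ be the mean of $(z,P+\beta zz^T)$ under the invariant measure on $\mathcal F_{k-2}$. Its vector component is zero and its matrix component is scalar.

Take $(c,H)$ of Euclidean norm one with $\operatorname{tr}H=0$, and let $\psi=c^Tz+\operatorname{tr}H(P+\beta zz^T)$. This random variable has mean zero, and $|\psi|\le\operatorname{poly}(n)$. Its two summands are uncorrelated, by the symmetry $z\mapsto-z$. By Schur's lemma, its variance is

$$\frac{\|c\|^2}{n-1}+\frac{\|H\|_F^2\,\|T_0\|_F^2}{\binom n2-1},$$

where $T_0$ is the traceless part of $P+\beta zz^T$. The latter matrix has both $\beta$ and $0$ as eigenvalues, so $\|T_0\|_F^2\ge\beta^2/2\ge1/(2n^2)$. Since $\operatorname{Var}\psi\le(\max\psi)(\max|\psi|)$, we get $\max\psi\ge1/\operatorname{poly}(n)$. Thus $K_\beta$ contains a relative ball of this radius around $o$. By theorem 3.1 and [9], approximate membership in $K_\beta$ can be decided in polynomial time.

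Now let $\langle\cdot\rangle_0$ be the average over all partitions. Its moments are explicit rationals of polynomial length. Partitions span $\mathcal E$ affinely, so $\langle g^2\rangle_0>0$ unless $g$ vanishes on $\mathcal E$.

Apart from the prescribed zeros, $\langle x_{ij}x_{i'j'}\rangle_0$ vanishes only if $j=j'$, $m_j=1$ and $i\ne i'$. These moments vanish on all of $\mathcal D$, because $\sum_{i'\ne i}\langle x_{ij}x_{i'j}\rangle=(m_j-1)\langle x_{ij}\rangle$. We add them to the equations. Relative to the equations, $\mathcal D$ then contains a ball of radius $2^{-\operatorname{poly}(n)}$ around $\langle\cdot\rangle_0$.

By symmetry in the nodes, each map in (10) sends $\langle\cdot\rangle_0$ to $o$. So the feasible set of $B(A)$ also contains such a ball. A small violation of (10) is repaired by a proportionally small step towards $\langle\cdot\rangle_0$. Approximate membership in the feasible set is therefore polynomial, and so is linear optimization over it. □

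Cutting planes such as those in [6,12] can be used together with (10). We show next that they cannot replace it.

## 6. Comparison with the strengthened semidefinite bound

Let $q$ be a positive multiple of 100, and let $N$ consist of three groups $N_1,N_2,N_3$ of $q$ nodes each. Fix a $(q/5)$-regular bipartite graph $F$ between $N_1$ and $N_2$. The edge weights are

- $1$ on all pairs inside $N_1$ and inside $N_2$,
- $1-20/q$ on all pairs inside $N_3$,
- $2$ on the edges of $F$.

There are no other edges. The sizes are $m=(q,2,\dots,2)$, so $n=3q$ and $k=q+1$.

A *valid inequality on $t$ nodes* is a constraint $\langle g\rangle\ge0$, where $g$ has degree at most two, involves only $t$ rows of $X$, and is nonnegative on all partitions. The *independent set inequalities* state that $\sum_{i<i'\in U}\langle(XX^T)_{ii'}\rangle\ge1$ whenever $|U|=k+1$.

**THEOREM 6.1**

*For these instances:*

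(a) $B(A)=|E_{uncut}|=\binom q2+q-10$.

(b) *Some member of $\mathcal D$ satisfies all valid inequalities on at most $n/300$ nodes and all independent set inequalities, and has value at least $|E_{uncut}|+n/24$.*

*Proof of (a)*

Take $S_1=N_1$, and pair the other nodes inside their groups. This attains the stated value. It remains to bound $B(A)$ from above.

Let $\chi_a$ be the characteristic vector of $N_a$, and let $h_a=\chi_a/\sqrt q$. Put

$$f=\frac{h_1-h_2}{\sqrt2},\qquad g=\frac{h_1+h_2-2h_3}{\sqrt6},\qquad H=V^T(gg^T-ff^T)V,\qquad c=2V^Tg.$$

Then $\lambda_{k-1}(H)=0$. By theorem 3.1 and the arithmetic-geometric mean inequality,

$$\varphi_{k-2,-1}(H,c)=1+\max_{0\le y^\pm\le1}\big\{-2y^++y^-+4\sqrt{y^+(1-y^-/2)}\big\}\le3.$$

(The three-dimensional case of this inequality appears, for a different purpose, in [5, Lemma 4.1].) So (10), with $j=1$ and $\beta=-1$, gives

$$\big\langle g^TRg-f^TRf-2(g^TVv_1)^2+2(f^TVv_1)^2+4g^TVv_1\big\rangle\le3. \tag{11}$$

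Define

$$\xi_a=\frac{\chi_a^Tx_1}{q},\qquad\tau_{ab}=\frac1q\sum_{j\ge2}(\chi_a^Tx_j)(\chi_b^Tx_j),\qquad\eta=\sum_{a<b}\langle\xi_a\xi_b\rangle,\qquad\rho=\langle\xi_3^2\rangle.$$

All $\langle\xi_a\xi_b\rangle$ and $\langle\tau_{ab}\rangle$ are nonnegative. On $\mathcal E$ we have $\xi_1+\xi_2+\xi_3=1$, so $\langle\xi_3\rangle\le\rho+\eta$. We also have $Ru=u$ and $\ell_{ab}:=h_a^TRh_b=\xi_a\xi_b+\tau_{ab}/2$. It follows that

$$f^TVv_1=\tfrac{\sqrt3}2(\xi_1-\xi_2),\qquad g^TVv_1=\tfrac12(1-3\xi_3),\qquad g^TRg-f^TRf=2\ell_{12}-\ell_{13}-\ell_{23}.$$

Substitution in (11) yields

$$\big\langle\tau_{12}-\tfrac12(\tau_{13}+\tau_{23})\big\rangle\le\big\langle4\xi_1\xi_2+7\xi_3(\xi_1+\xi_2)+9\xi_3^2\big\rangle\le7\eta+9\rho. \tag{12}$$

We first estimate the contribution of $S_1$. For $i\in N_a$ write $x_{i1}=\xi_a+\epsilon_i$. The $\epsilon_i$ sum to zero on $N_a$, and $\sum_{i\in N_a}\langle\epsilon_i^2\rangle=q\langle\xi_a(1-\xi_a)\rangle$. Regularity of $F$ and $2\langle\epsilon_i\epsilon_{i'}\rangle\le\langle\epsilon_i^2+\epsilon_{i'}^2\rangle$ give

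$$\sum_{ii'\in F}\langle x_{i1}x_{i'1}\rangle\le\frac{q^2}5\Big\langle\xi_1\xi_2+\tfrac12\xi_1(1-\xi_1)+\tfrac12\xi_2(1-\xi_2)\Big\rangle\le\frac{2q^2}5\eta.$$

The pairs inside $N_a\cap S_1$ have total mass $\frac12\langle q\xi_a(q\xi_a-1)\rangle$. These masses sum to $\binom q2-q^2\eta$. Hence $S_1$ contributes at most

$$\binom q2-\frac{q^2}5\eta-10q\rho+10\langle\xi_3\rangle.$$

The small sets contain pairs of total mass $q$. Of this, $q\langle\tau_{ab}\rangle$ joins $N_a$ to $N_b$ for $a<b$, and $\frac q2\langle1-\xi_3-\tau_{13}-\tau_{23}\rangle$ lies inside $N_3$. So they contribute at most

$$q-10+10\langle\xi_3\rangle+q\langle\tau_{12}\rangle-(q-10)\langle\tau_{13}+\tau_{23}\rangle\le q-10+10\langle\xi_3\rangle+q(7\eta+9\rho),$$

where we used (12). The sum of the two contributions is at most

$$\binom q2+q-10+\Big(7q+20-\frac{q^2}5\Big)\eta+(20-q)\rho.$$

Both coefficients are negative for $q\ge100$. □

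*Proof of (b)*

Let $\chi$ be the random vector that equals $\chi_a$ with probability $\pi_a$, where $\pi_1=\pi_2=79/160$ and $\pi_3=1/80$. Let $C$ be the expectation of $(u-\chi)(u-\chi)^T$. All its entries are positive.

Let $D$ be the symmetric matrix with the same diagonal as $C$ and the following off-diagonal entries:

- $5/(4q)$ on the edges of $F$,
- $(3/4-\pi_a)/(q-1)$ inside $N_a$ for $a=1,2$,
- $(1-\pi_3)/(q-1)$ inside $N_3$,
- zero elsewhere.

In each row of $D$ the off-diagonal entries sum to the diagonal entry. Hence $D\succeq0$ and $(D-C/q)u=0$. With $t=q/100=n/300$, we also have

$$0\le D_{ii'}\le C_{ii'}/t\qquad(i\ne i'). \tag{13}$$

We claim that $D-C/q\succeq0$. The span of $h_1,h_2,h_3$ is invariant under both matrices, and $C$ vanishes on its orthogonal complement. At $\sum_a\alpha_ah_a$, the quadratic form of $D-C/q$ equals

$$\pi_1(\alpha_2-\alpha_3)^2+\pi_2(\alpha_1-\alpha_3)^2+(\pi_3-\tfrac14)(\alpha_1-\alpha_2)^2\ge\big(\tfrac{\pi_1}2+\pi_3-\tfrac14\big)(\alpha_1-\alpha_2)^2\ge0.$$

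This proves the claim.

Start with the moments of the random matrix $[\chi,\ (u-\chi)/q,\ \dots,\ (u-\chi)/q]\in\mathcal E$. To the block indexed by the columns $2,\dots,k$, add

$$\frac1{q-1}\Big(I_q-\frac1quu^T\Big)\otimes\Big(D-\frac1qC\Big).$$

This matrix is positive semidefinite, and adding it preserves the equations coming from $\mathcal E$. For distinct $j,l\ge2$ we obtain

$$\langle x_jx_j^T\rangle=\frac Dq,\qquad\langle x_jx_l^T\rangle=\frac{C-D}{q(q-1)}.$$

The sign and zero conditions follow from (13) and $\chi_i(1-\chi_i)=0$. So this functional lies in $\mathcal D$. Its value is

$$\binom q2-10\pi_3(q-1)+q+\frac q4-10(1-\pi_3)\ \ge\ |E_{uncut}|+\frac q8.$$

Next fix a set $U$ of at most $t$ nodes. The pairs in $U$ can be divided into $t$ matchings, some possibly empty. Build a random partition as follows.

1. Choose $S_1$ according to $\chi$, and independently choose one of the $t$ matchings uniformly.
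2. Keep each of its pairs $ii'$ that avoids $S_1$ with probability $tD_{ii'}/C_{ii'}$. This is at most one by (13).
3. Pair the other nodes of $U\setminus S_1$ with nodes outside $U\cup S_1$, and complete the pairing arbitrarily.
4. Label the $q$ pairs uniformly at random.

Two nodes $i,i'\in U$ form a pair with probability $D_{ii'}$, and both avoid $S_1$ with probability $C_{ii'}$. So the moments of this random partition agree with $\langle\cdot\rangle$ on the rows in $U$. Every valid inequality on $U$ therefore holds.

Finally, among any $k+1\ge102$ nodes, at least 34 lie in one group. Each pair of these contributes at least $1/80$ to the independent set inequality, and $\binom{34}2>80$. □

For $q\ge300$, part (b) covers all inequalities on triples of nodes.

## 7. Summary and conclusions

The main tool was the factorization (4). It turns an optimization over a unit vector and an orthogonal projector into a concave program on two simplices (theorem 3.1). From it we obtained

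- a spectral extension of the bound of Rendl and Wolkowicz for all sizes (theorem 4.1),
- the exact value of their relaxation when all sizes but one are equal (theorem 4.2),
- a polynomial-time strengthening of the doubly nonnegative bound for all sizes (theorem 5.1), which is strict on the graphs of theorem 6.1.

We have not solved (O) for general sizes. If two sizes each occur at least twice, the same argument produces three factors in (4), and the square root of a product of three linear functions need not be concave.

The bounds of section 4 need one spectral decomposition and small cone programs. Our method for $B(A)$, in contrast, relies on the ellipsoid algorithm, and we have not tested any of the bounds numerically. The gain in theorem 6.1 is of order $n$ on instances whose optimum is of order $n^2$. We do not know how large the relative gain can be.

## References

[1] K. Anstreicher and H. Wolkowicz, On Lagrangian relaxation of quadratic matrix constraints, SIAM J. Matrix Anal. Appl. 22(2000)41–55.

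[2] A. Ben-Tal and M. Teboulle, Hidden convexity in some nonconvex quadratically constrained quadratic programming, Math. Progr. 72(1996)51–63.

[3] D. Bienstock, A note on polynomial solvability of the CDT problem, SIAM J. Optim. 26(2016)488–498.

[4] S. Burer and K. Park, A strengthened SDP relaxation for quadratic optimization over the Stiefel manifold, J. Optim. Theory Appl. 202(2024)320–339.

[5] Y. Chen and Y. Xia, A rank-one linear term makes orthogonal trace minimization NP-hard, arXiv:2612.06647 (2026).

[6] E.R. van Dam and R. Sotirov, Semidefinite programming and eigenvalue bounds for the graph partition problem, Math. Progr. 151(2015)379–404.

[7] W.E. Donath and A.J. Hoffman, Lower bounds for the partitioning of graphs, IBM J. Res. Develop. 17(1973)420–425.

[8] G.H. Golub, Some modified matrix eigenvalue problems, SIAM Rev. 15(1973)318–334.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

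[10] S.E. Karisch and F. Rendl, Semidefinite programming and graph equipartition, Fields Inst. Commun. 18(1998)77–95.

[11] A.W. Marcus, D.A. Spielman and N. Srivastava, Interlacing families I: Bipartite Ramanujan graphs of all degrees, Ann. Math. 182(2015)307–325.

[12] F. de Meijer, R. Sotirov, A. Wiegele and S. Zhao, Partitioning through projections: Strong SDP bounds for large graph partition problems, Comput. Oper. Res. 151(2023)106088.

[13] F. Rendl and H. Wolkowicz, A projection technique for partitioning the nodes of a graph, Ann. Oper. Res. 58(1995)155–179.

[14] T. Tang, Y. Khoo, Z. Lai and L.-H. Lim, Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time, arXiv:2611.37748 (2026).

[15] H. Wolkowicz and Q. Zhao, Semidefinite programming relaxations for the graph partitioning problem, Discr. Appl. Math. 96–97(1999)461–479.
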